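\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\T}{\bm{T}}
\newcommand{\U}{\bm{U}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
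\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The dimension needed by Gaussian random embeddings\\ in global optimization, up to an absolute constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to an absolute constant factor, the dimension at which a Gaussian random embedding with bounded reduced variables contains a solution of a global optimization problem. The solution set is only assumed to be closed. It may be nonconvex and of measure zero, and the objective need not have an effective subspace. The answer is a Hausdorff-type codimension, defined by how closely a Gaussian sample approaches the pieces of the solution set. Below a constant multiple of this quantity, success is exponentially unlikely; above another constant multiple, failure is. No constant depends on the ambient dimension. We derive two consequences. If a randomly rotated search set, linear or not, has a set of directions of metric dimension at most $n$ and contains a solution with probability $p$, then one Gaussian linear embedding of dimension $O(n+\log(1/p))$, with a box of corresponding size, contains a solution with high probability. Also, the dimension-free guarantee for functions with low effective dimensionality extends to functions of a few continuous nonlinear features, provided that the features act on mutually orthogonal subspaces and their optimal values are not too far in the tails under Gaussian sampling.
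\end{abstract}

\begin{center}
\textbf{Keywords:} global optimization, random embeddings, nonconvex integral geometry, Gaussian measures, thresholds
\end{center}

\section{Introduction}

This paper concerns the global optimization problem
\begin{equation}\tag{P}\label{P}
f^*=\min_{\x\in\X} f(\x),
\end{equation}
where $f:\R^D\to\R$ is continuous, $\X\subseteq\R^D$ is closed and the minimum is attained. We fix a tolerance $\tau\ge0$, possibly zero, and call
\[
\G=\{\x\in\X: f(\x)\le f^*+\tau\}
\]
the solution set. The method of random embeddings \cite{Wang2016,CO} draws a $D\times d$ matrix $\A$ with independent standard normal entries and replaces \eqref{P} by
\begin{equation}\tag{RP}\label{RP}
\min_{\y}\ f(\A\y)\qquad\text{subject to}\quad \y\in[-\delta,\delta]^d,\quad \A\y\in\X .
\end{equation}
We allow $\delta=\infty$, meaning that $\y$ ranges over $\R^d$.

\begin{definition}
Problem \eqref{RP} is \emph{successful} if $\A\y\in\G$ for some $\y\in[-\delta,\delta]^d$.
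\end{definition}

Cartis and Otemissov \cite{CO} asked which values of $d$ and $\delta$ make success likely. They treated unconstrained problems in which $f$ varies only along a subspace of dimension $d_e$, and proved that
\begin{equation}\label{eq:CO}
\prob[\eqref{RP}\text{ is successful}]\ \ge\ \prob\big[\chi^2_{d-d_e+1}\ge \mu^2/\delta^2\big],
\end{equation}
where $\mu$ is the least norm of a global minimizer. The ambient dimension $D$ does not appear. An effective subspace is not necessary for such behaviour, as the next example shows.

\begin{example}\label{ex:sin}
Split the variables into $\ell$ blocks $I_1,\dots,I_\ell$ of size $b\ge2$, and let
\[
f(\x)=\sum_{i=1}^{\ell}\Big(\frac1{\sqrt b}\sum_{j\in I_i}\sin x_j-1\Big)^2,\qquad \X=\R^D,\quad \tau=0 .
\]
The maximizers of $f$ are isolated, so its effective dimension is $D=\ell b$. The minimizers form a nonconvex set of measure zero. Nevertheless, Theorem~\ref{thm:features} shows that \eqref{RP} with $\delta=1$ is successful with high probability once $d$ is a large constant times $\ell$, whatever the value of $b$.
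\end{example}

Our aim is to identify the property of \eqref{P} that decides whether a random embedding works.

\paragraph{Related work.}
Wang et al.\ \cite{Wang2016} introduced random embeddings for Bayesian optimization of functions with low effective dimensionality. The bound \eqref{eq:CO} comes from the exact law of the shortest reduced minimizer \cite{CO}. Cartis, Massart and Otemissov added bound constraints \cite{CMO1} and then treated general Lipschitz objectives \cite{CMO2}. The latter work bounds the success probability from below using a ball of approximate minimizers. Without an effective subspace, that bound deteriorates with $D$.

The convex case is well understood. Amelunxen, Lotz, McCoy and Tropp \cite{ALMT} showed that a random subspace starts to meet a closed convex cone $\mathcal C$ nontrivially when its dimension reaches about $\E\dist(\g,\mathcal C)^2$, where $\g$ is a standard Gaussian vector. For nonconvex sets, Gordon's escape theorem \cite{Gordon} gives a sufficient condition for missing the set in terms of Gaussian width, but this condition is far from necessary. Thresholds in $d$ have been observed when neural networks are trained in random subspaces \cite{Li,Larsen}. The explanations in \cite{Larsen,Cheng} rest on these two theories, and their guarantees of intersection require convexity. For arbitrary sets of positive measure there are sampling and isoperimetric results for subspaces of large dimension \cite{KR,Ibiapina}.

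Sets of measure zero are the subject of slicing theorems \cite{Mattila} and of hitting estimates for Gaussian fields \cite{BLX}. These compare the probability of intersection with capacities and Hausdorff measures, with constants that depend on $D$. Feyel and de La Pradelle \cite{FP} related capacities to Hausdorff measures of finite codimension on Wiener space. We use the same circle of ideas, but need dimension-free estimates and probabilities close to one.

In form, our result resembles the Kahn--Kalai conjecture for random subsets of a finite set, proved in \cite{PP} after its fractional version \cite{FKNP}. There, the threshold is within a logarithmic factor of the best bound obtainable from a covering and a union bound. We prove a statement of this kind for random embeddings, with a constant factor.

\paragraph{Our contributions.}
We attach a \emph{Gaussian codimension} to every subset of $\R^D$. From it we obtain a number $d_*(\delta)\ge1$ that depends only on $\G$ and $\delta$ (Definitions~\ref{def:thin} and~\ref{def:dstar}). The main result, Theorem~\ref{thm:main}, states that for an absolute constant $C$ and every closed solution set not containing the origin,
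\[
\prob[\eqref{RP}\text{ is successful}]\quad
\begin{cases}
\ \ge 1-e^{-d/C} & \text{if } d\ge C\,d_*(\delta),\\[2pt]
\ \le e^{-d_*(\delta)/C} & \text{if } d\le d_*(\delta)/C .
\end{cases}
\]
This answers the question of \cite{CO}, up to a constant factor in $d$, for every problem \eqref{P} and every $\delta$.

The failure bound does not use linearity of the search set. As a result, when the orientation of the problem is unknown, no non-adaptive reduction improves on \eqref{RP} by more than a constant factor in metric dimension (Theorem~\ref{thm:universal}). This comparison holds for each problem separately. We also prove a guarantee of the type \eqref{eq:CO} for functions of continuous features on mutually orthogonal subspaces (Theorem~\ref{thm:features}). There the tail probabilities of the optimal feature values take the place of $\mu$.

As in \cite{CO}, success means that the reduced problem contains a solution. We do not bound the cost of solving it, and our constants are not optimized.

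\paragraph{Paper outline.}
Section~\ref{sec:def} defines Gaussian codimension. Section~\ref{sec:frostman} shows that a set of low codimension carries a well spread probability measure. Section~\ref{sec:success} proves the main theorem, and Section~\ref{sec:app} gives the two applications. Section~\ref{sec:concl} concludes, and Appendix~\ref{app} states the known results that we use.

\paragraph{Notation.}
Vectors and matrices are in bold, $\|\cdot\|$ is the Euclidean norm and $\Sph^{n-1}$ is the unit sphere of $\R^n$. The vector $\g$ is standard Gaussian in $\R^D$ and $\gamma$ is its law. A Gaussian matrix has independent standard normal entries. Logarithms are natural, and $\dist(\x,\emptyset)=\infty$. The letters $C$ and $c$ denote positive absolute constants that may change between statements; numbered constants are fixed.

\section{Gaussian codimension}\label{sec:def}

\subsection{Definitions and assumptions}

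If $\bm 0\in\G$, then \eqref{RP} is always successful. We exclude this case, and the main theorem uses nothing else about \eqref{P}.

\begin{assump}\label{ass}
The set $\G\subset\R^D$ is closed and nonempty, and $\bm 0\notin\G$.
\end{assump}

\begin{definition}\label{def:thin}
Let $m\ge1$ be real. A set $S\subseteq\R^D$ is \emph{$m$-thin} if it can be covered by sets $S_1,S_2,\dots$, possibly empty, such that
\begin{equation}\label{eq:thin}
\prob\big[\dist(\g,S_j)\le e^{-j}\sqrt m\,\big]\le e^{-jm}\qquad\text{for all } j\ge1 .
\end{equation}
The \emph{Gaussian codimension} of $S$ is
\[
\kappa(S)=\sup\big(\{1\}\cup\{m: S\text{ is $m$-thin}\}\big).
\]
\end{definition}

For a unit vector $\y$, the point $\A\y$ has law $\gamma$. To account for other lengths of $\y$, we put, for $r\in(0,\infty]$,
\[
\G[r]=\{\x\in\R^D: s\x\in\G\text{ for some real } s \text{ with } 0<s\le r\}.
\]
This set is $\sigma$-compact, being a continuous image of a $\sigma$-compact set.

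\begin{definition}\label{def:dstar}
The \emph{critical dimension} of \eqref{P} at $\delta\in(0,\infty]$ is
\[
d_*(\delta)=\inf\big\{k\ge1:\ \kappa\big(\G[\delta\sqrt k]\big)\le k\big\}.
\]
\end{definition}

Enlarging a set cannot increase its codimension. Hence the inequality in Definition~\ref{def:dstar} holds for all $k>d_*(\delta)$ and fails for $1\le k<d_*(\delta)$.

\subsection{Geometric description}

Condition \eqref{eq:thin} says that pure random search needs on average at least $e^{jm}$ samples to come within $e^{-j}\sqrt m$ of the piece $S_j$. Each piece is tested at its own accuracy.

The two parameters in \eqref{eq:CO} correspond to the two ends of this range of accuracies. An affine subspace of codimension $d_e$ lies within distance $t$ of $\g$ with probability at most $t^{d_e}$. It is therefore $m$-thin for $1\le m<d_e$, using a single piece with large $j$. A half-space at distance $t\ge2$ from the origin is $(t^2/4)$-thin, using a single piece with $j=1$. A nonconvex set can be obstructed at any intermediate accuracy, and different parts of it can be obstructed at different accuracies.

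Gaussian width does not see the fine scales. A finite subset of the sphere can have width of order $\sqrt D$, although a random proper subspace almost surely misses it. Such a set is $m$-thin for every $1\le m<D$.

\section{Characterizing sets of low codimension}\label{sec:frostman}

\subsection{Diffuse measures}

For $0\le q<1$, let $M_q(\x,\cdot)$ be the density of $q\x+\sqrt{1-q^2}\,\g$ with respect to $\gamma$. This is the Mehler kernel, whose properties are listed in Appendix~\ref{app:mehler}. For a function $w$ and a Borel probability measure $\nu$ on $\R^D$, write
\[
P_qw(\x)=\int M_q(\x,\z)w(\z)\,d\gamma(\z),\qquad
h^\nu_q(\z)=\int M_q(\x,\z)\,d\nu(\x),\qquad
\En_\nu(q)=\iint M_q\,d\nu\,d\nu .
\]

\begin{definition}\label{def:diffuse}
Let $k\ge1$. The measure $\nu$ is \emph{$k$-diffuse} if $\En_\nu(1-\sigma^2)\le(e/\sigma)^k$ for all $\sigma\in(0,1]$.
\end{definition}

By \eqref{eq:twopoint}, $\En_\nu(1-\sigma^2)$ is the squared $L^2(\gamma)$ norm of the density of $\sqrt{1-\sigma^2}\,\x+\sigma\g$, where $\x\sim\nu$ is independent of $\g$. A $k$-diffuse measure is also $k'$-diffuse for every $k'\ge k$.

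\subsection{A dimension-free Frostman lemma}

The next proof combines the usual duality for capacities \cite{AH} with a Gaussian case of F.-Y.~Wang's Harnack inequality \cite{FYWang}. The Harnack inequality converts information about Gaussian smoothing into information about Euclidean neighbourhoods, with no dependence on $D$.

\begin{theorem}\label{thm:frostman}
Let $m\ge2$. If a $\sigma$-compact set $S\subseteq\R^D$ is not $m$-thin, then it carries a $4m$-diffuse probability measure.
\end{theorem}

\begin{proof}
Suppose that $S$ is nonempty and carries no such measure. We construct a cover satisfying \eqref{eq:thin}.

Put $q_j=\sqrt{1-e^{-2j}}$, and let $\mathcal H$ be the Hilbert direct sum of countably many copies of $L^2(\gamma)$. Call $w=(w_j)_{j\ge1}\in\mathcal H$ \emph{admissible} for a set $K$ if all $w_j$ are nonnegative and
\[
\sum_{j\ge1}e^{-2mj}P_{q_j}w_j(\x)\ge1\qquad\text{for every }\x\in K .
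\]

\emph{Step 1: every compact $K\subseteq S$ has an admissible element of norm at most one.}
Let $K$ be nonempty. For a probability measure $\nu$ on $K$, let $v_J(\nu)\in\mathcal H$ have components $e^{-2mj}h^\nu_{q_j}$ for $j\le J$ and zero afterwards. By \eqref{eq:twopoint},
\[
\|v_J(\nu)\|_{\mathcal H}^2=\sum_{j\le J}e^{-4mj}\,\En_\nu(1-e^{-2j}),
\]
which is weakly continuous in $\nu$. The sets $\{\nu:\|v_J(\nu)\|_{\mathcal H}\le1\}$ are therefore weakly compact, and they decrease with $J$.

If all of them were nonempty, some $\nu$ would satisfy $\En_\nu(1-e^{-2j})\le e^{4mj}$ for all $j$. As $\En_\nu$ is nondecreasing, for $e^{-j}<\sigma\le e^{1-j}$ we would get
\[
\En_\nu(1-\sigma^2)\le e^{4mj}\le(e/\sigma)^{4m},
\]
contrary to our supposition. So, for some $J$, the element $v^*$ of least norm in the convex set $\{v_J(\nu)\}$ has $\|v^*\|_{\mathcal H}>1$.

By minimality, $\langle v^*,v_J(\nu)\rangle\ge\|v^*\|_{\mathcal H}^2$ for every $\nu$. Taking $\nu$ to be the point mass at $\x\in K$ shows that $v^*/\|v^*\|_{\mathcal H}^2$ is admissible for $K$.

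\emph{Step 2: $S$ has an admissible element of norm at most two.}
Take compact sets $K_1\subseteq K_2\subseteq\cdots$ with union $S$, and apply Step~1 to each. By weak compactness and Mazur's lemma, suitable convex combinations $w^{(i)}$ of the elements belonging to $K_i,K_{i+1},\dots$ converge in norm. Each $w^{(i)}$ is admissible for $K_i$ and has norm at most one. After passing to a subsequence, $\sum_i\|w^{(i+1)}-w^{(i)}\|_{\mathcal H}\le1$. Then
\[
w=w^{(1)}+\sum_{i\ge1}|w^{(i+1)}-w^{(i)}|
\]
has norm at most two and dominates every $w^{(i)}$. It is thus admissible for $S$.

\emph{Step 3: the cover.}
By admissibility, the sets
\[
S_j=\{\x\in S: P_{q_j}w_j(\x)\ge2^{-j}e^{2mj}\}
\]
cover $S$. Suppose that $\dist(\x,S_j)\le e^{-j}\sqrt m$. Inequality \eqref{eq:harnack}, with $1-q_j^2=e^{-2j}$, gives
\[
P_{q_j}(w_j^2)(\x)\ge 4^{-j}e^{4mj-m}.
\]
The $\gamma$-integral of the left-hand side equals $\int w_j^2\,d\gamma\le4$. By Markov's inequality,
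\[
\prob\big[\dist(\g,S_j)\le e^{-j}\sqrt m\,\big]\le4^{j+1}e^{m-4mj}\le e^{-mj},
\]
because $4^{j+1}\le e^{2mj}$ for $m\ge2$. Hence $S$ is $m$-thin.
\end{proof}

\section{Bounding the success of the reduced problem}\label{sec:success}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{ass} hold, and let $\delta\in(0,\infty]$ and $d\ge1$.
\begin{enumerate}
\item[(a)] If $d\ge C\,d_*(\delta)$, then \eqref{RP} is successful with probability at least $1-e^{-d/C}$.
\item[(b)] If $d\le d_*(\delta)/C$, then \eqref{RP} is successful with probability at most $e^{-d_*(\delta)/C}$.
\end{enumerate}
\end{theorem}

We first show that thin sets are missed, and then that sets carrying a diffuse measure are hit. Theorem~\ref{thm:frostman} joins the two statements.

\subsection{Thin sets are missed}

\begin{definition}\label{def:metric}
Let $n\ge1$ be real. A compact set $\Y\subseteq\Sph^{N-1}$ has \emph{metric dimension at most $n$} if, for every $\epsilon\in(0,1]$, it contains an $\epsilon$-net of itself with at most $(3/\epsilon)^n$ points.
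\end{definition}

For instance, $\Sph^{d-1}$ has metric dimension at most $d$. We consider two random $D\times N$ matrices $\T$:
\begin{enumerate}
\item[(T1)] $\T$ is Gaussian.
\item[(T2)] $N=D$ and $\T=\zeta\Q$, where $\Q$ is a uniformly distributed orthogonal matrix. The scalar $\zeta$ is independent of $\Q$ and has the law of $\|\g\|$ conditioned on $\sqrt D/2\le\|\g\|\le2\sqrt D$.
\end{enumerate}
The increment estimate in the next lemma is of the kind used by Schechtman \cite{Schechtman}.

\begin{lemma}\label{lem:incr}
There is an absolute constant $c_0\in(0,1]$ such that, in both cases, for all unit vectors $\y\ne\y'$, Borel sets $E$ and $1$-Lipschitz functions $F:\R^D\to\R$,
\[
\prob[\T\y\in E]\le\gamma(E)/c_0,\qquad
\E\exp\Big(c_0\frac{|F(\T\y)-F(\T\y')|^2}{\|\y-\y'\|^2}\Big)\le2 .
\]
\end{lemma}

\begin{proof}
In case (T1), $\T\y$ has law $\gamma$. In case (T2), it has law $\gamma$ conditioned on an event whose probability is positive for each $D$ and tends to one as $D\to\infty$. This proves the first bound.

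The vectors $\bm u=(\y+\y')/2$ and $\bm v=(\y-\y')/2$ are orthogonal, and the increment is $F(\T\bm u+\T\bm v)-F(\T\bm u-\T\bm v)$. In case (T1), condition on $\T\bm u$. The increment is then an odd, $\|\y-\y'\|$-Lipschitz function of the standard Gaussian vector $\T\bm v/\|\bm v\|$.

In case (T2), condition on $\zeta$ and $\Q\bm u$. The increment is then an odd, $2\sqrt D\|\y-\y'\|$-Lipschitz function of $\Q\bm v/\|\bm v\|$. This vector is uniform on the unit sphere of a space of dimension at least $D/2$. In both cases the conditional mean is zero, and Theorem~\ref{thm:conc} gives the second bound.
\end{proof}

\begin{theorem}\label{thm:miss}
There is an absolute constant $C_0\ge4$ with the following property. Let $\T$ be as in (T1) or (T2), and let $\Y\subseteq\Sph^{N-1}$ have metric dimension at most $n$. If $S$ is $\sigma$-compact and $m$-thin with $m\ge C_0n$, then
\[
\prob[\T\Y\cap S\ne\emptyset]\le e^{-m/4}.
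\]
\end{theorem}

\begin{proof}
We may take the pieces in \eqref{eq:thin} to be closed. Fix a nonempty piece $S_j$, and put $F=\dist(\cdot,S_j)$ and $\epsilon=\sqrt{c_0}\,e^{-2j}/4$.

For $i\ge0$, let $\mathcal N_i$ be a $2^{-i}\epsilon$-net of $\Y$ as in Definition~\ref{def:metric}. Let $\Xi_i$ be the largest value of $|F(\T\y)-F(\T\y')|/\|\y-\y'\|$ over distinct $\y\in\mathcal N_i$ and $\y'\in\mathcal N_{i+1}$, or zero if there is no such pair. By Lemma~\ref{lem:incr},
\[
\E e^{c_0\Xi_i^2}\le2(3\cdot2^{i+1}/\epsilon)^{2n}.
\]
Given $\y\in\Y$, let $\y_i$ be a nearest point of $\mathcal N_i$. Then $\|\y_{i+1}-\y_i\|\le2^{1-i}\epsilon$ and $\y_i\to\y$. Summing the increments gives
\[
|F(\T\y)-F(\T\y_0)|\le\Delta:=4\epsilon\sum_{i\ge0}2^{-i-1}\Xi_i .
\]
The weights $2^{-i-1}$ sum to one. By convexity of the square and H\"older's inequality,
\[
\E\exp\Big(\frac{c_0\Delta^2}{16\epsilon^2}\Big)\le\prod_{i\ge0}\big(\E e^{c_0\Xi_i^2}\big)^{2^{-i-1}}\le2(12/\epsilon)^{2n}.
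\]
Since $c_0/(16\epsilon^2)=e^{4j}$ and $e^{2j}\ge j$, it follows that
\[
\prob[\Delta>e^{-j}\sqrt m\,]\le2(12/\epsilon)^{2n}e^{-mj}.
\]

If $\T\Y$ meets $S_j$ and $\Delta\le e^{-j}\sqrt m$, then $F(\T\y_0)\le e^{-j}\sqrt m$ for some $\y_0\in\mathcal N_0$. By \eqref{eq:thin} and the first bound in Lemma~\ref{lem:incr},
\[
\prob[\T\Y\cap S_j\ne\emptyset]\le\big(c_0^{-1}(3/\epsilon)^n+2(12/\epsilon)^{2n}\big)e^{-mj}\le e^{Cnj-mj}.
\]
With $C_0=\max(2C,4)$, the sum over $j$ is at most $\sum_{j\ge1}e^{-mj/2}\le e^{-m/4}$.
\end{proof}

\subsection{Sets carrying a diffuse measure are hit}

For $n\ge2$, let $\pi_n$ be the law of $\bm w/\|\bm w\|$, where $\bm w$ is uniform on $[1,2]^n$. Its support $\mathcal F_n$ is a compact set of unit vectors with entries in $(0,2/\sqrt n]$. The upper bound on the entries will keep us inside the box. Their positivity will allow us to apply Neeman's inequality, Theorem~\ref{thm:neeman}.

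\begin{lemma}\label{lem:smallball}
If $\y,\y'$ are independent with law $\pi_n$, then $\prob[\|\y-\y'\|\le t]\le(20t)^{n-1}$ for all $t>0$. Consequently, $\E\|\y-\y'\|^{-k}\le2\cdot20^k$ for $0<k\le(n-1)/2$.
\end{lemma}

\begin{proof}
Fix $\y'$. The event forces $\bm w$ to lie within $2t\sqrt n$ of the line through $\y'$, and the cube has diameter $\sqrt n$. So $\bm w$ lies in a cylinder of height $\sqrt n$ and radius $2t\sqrt n$. The volume of this cylinder is at most
\[
\sqrt n\Big(\frac{2\pi e}{n-1}\Big)^{(n-1)/2}(2t\sqrt n)^{n-1}\le\sqrt{en}\,(8.3t)^{n-1}\le(20t)^{n-1}.
\]
Integration gives $\E(20\|\y-\y'\|)^{-k}\le(n-1)/(n-1-k)\le2$.
\end{proof}

We begin with sets of positive measure.

\begin{lemma}\label{lem:large}
There is an absolute constant $C_1\ge3$ with the following property. Let $\lambda\ge1$ and $n\ge C_1\lambda$, let $\B$ be a $D\times n$ Gaussian matrix, and let $E$ be a Borel set with $\gamma(E)\ge e^{-\lambda}$. Then, with probability at least $1-e^{-\lambda}$,
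\[
\theta(\B):=\pi_n\{\y:\B\y\in E\}\ge e^{-C_1\lambda}.
\]
\end{lemma}

\begin{proof}
Let $L$ be a large absolute constant, $C_1=2L+6$ and $N=\lceil e^{L\lambda}\rceil$. Draw $\y_1,\dots,\y_N$ from $\pi_n$, independently of each other and of $\B$. By Lemma~\ref{lem:smallball}, their mutual distances all exceed $1/(20e)$, except with probability at most $N^2e^{-(n-1)}\le e^{-3\lambda}$.

Condition on such a separated sample. Its inner products are nonnegative, so Theorem~\ref{thm:neeman} applies to the vectors $\B\y_i$ and the complement of $E$. A standard normal variable exceeds $\sqrt{2\lambda}$ with probability at most $e^{-\lambda}\le\gamma(E)$. Hence, for a standard Gaussian $\bm\xi\in\R^n$,
\[
\prob[\B\y_i\notin E\text{ for all }i]\le\prob\Big[\max_i\langle\bm\xi,\y_i\rangle\le\sqrt{2\lambda}\Big].
\]
By Theorem~\ref{thm:sudakov}, the maximum has mean at least $4\sqrt\lambda$ if $L$ is large enough. By Theorem~\ref{thm:conc}, the right-hand side is then at most $e^{-3\lambda}$.

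Removing the conditioning, we obtain $\E(1-\theta(\B))^N\le2e^{-3\lambda}$. If $\theta(\B)<1/(2N)$, then $(1-\theta(\B))^N\ge1/2$. So this event has probability at most $4e^{-3\lambda}\le e^{-\lambda}$. Finally, $1/(2N)\ge e^{-C_1\lambda}$.
\end{proof}

For a set of measure zero, a second moment argument alone gives only an exponentially small lower bound on the probability of success. We therefore expose the columns of $\A$ in two rounds, as in sprinkling arguments for random graphs. The first half of the columns sweeps the target into a set of substantial measure, and the second half hits that set.

\begin{theorem}\label{thm:hit}
There is an absolute constant $C_2$ with the following property. Let a $\sigma$-compact set $S\subseteq\R^D$ carry a $k$-diffuse probability measure, and let $d\ge C_2k$. Then, with probability at least $1-e^{-d/C_2}$, there is $\y\in\Sph^{d-1}$ with $\|\y\|_\infty\le3/\sqrt d$ and $\A\y\in S$.
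\end{theorem}

\begin{proof}
Put $C'=C_1(10C_1+10)$, $C_2=9C'$ and $n=\lfloor d/2\rfloor\ge d/3$. By increasing $k$, we may assume that $k=n/C'$. Then $3\le k\le(n-1)/2$.

Condition the given measure on a compact set $K\subseteq S$ of measure at least $1/2$. Since the Mehler kernel is positive, the resulting measure $\nu$ satisfies
\begin{equation}\label{eq:four}
\En_\nu(1-\sigma^2)\le4(e/\sigma)^k\qquad(0<\sigma\le1).
\end{equation}
Write $h_q=h_q^\nu$. Let $\B$ and $\B'$ consist of the first $n$ and the next $n$ columns of $\A$. Define the compact set $W(\B)$ and the number $I(\B)$ by
\[
W(\B)=\sqrt2K-\B\mathcal F_n,\qquad I(\B)=\int h_{1/\sqrt2}(\B\y)\,d\pi_n(\y).
\]

\emph{Step 1: the second moment.}
Let $a$ run through a sequence in $(0,1)$ that increases to one, and put
\[
Z_a(\x,\B)=\int h_a\Big(\frac{\x+\B\y}{\sqrt2}\Big)d\pi_n(\y),\qquad
V(\B)=\liminf_{a\to1}\int Z_a(\x,\B)^2\,d\gamma(\x).
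\]
For $\g$ independent of $\B$, the vectors $(\g+\B\y)/\sqrt2$ and $(\g+\B\y')/\sqrt2$ are standard Gaussian with correlation $\rho=1-\|\y-\y'\|^2/4$. Note that $1-a^2\rho\ge\|\y-\y'\|^2/4$. By \eqref{eq:twopoint}, \eqref{eq:four} and Lemma~\ref{lem:smallball},
\[
\E Z_a(\g,\B)^2=\iint\En_\nu(a^2\rho)\,d\pi_n\,d\pi_n
\le4\iint\Big(\frac{2e}{\|\y-\y'\|}\Big)^kd\pi_n\,d\pi_n\le8(40e)^k\le e^{7k}.
\]
By Fatou's lemma and Markov's inequality, $V(\B)\le e^{8k}$ with probability at least $1-e^{-k}$.

\emph{Step 2: the first moment for a typical $\B$.}
Let $E=\{h_{1/\sqrt2}\ge1/2\}$. The density $h_{1/\sqrt2}$ has integral at least $1/2$ over $E$. The Cauchy--Schwarz inequality and \eqref{eq:four} therefore give
\[
\gamma(E)\ge\frac1{4\En_\nu(1/2)}\ge\frac1{16(\sqrt2e)^k}\ge e^{-5k}.
\]
Lemma~\ref{lem:large} with $\lambda=5k$ shows that $I(\B)\ge\frac12e^{-5C_1k}$ with probability at least $1-e^{-k}$.

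\emph{Step 3: the swept set is large.}
Fix $\B$ for which the conclusions of Steps 1 and 2 hold. Let $K_\eta$ be the open $\eta$-neighbourhood of $K$, and let $W_\eta=\sqrt2K_\eta-\B\mathcal F_n$. For fixed $\y$, the vector $(\g+\B\y)/\sqrt2$ has density $M_{1/\sqrt2}(\B\y,\cdot)$ with respect to $\gamma$. Hence
\[
\int_{W_\eta}Z_a(\x,\B)\,d\gamma(\x)\ge\int\!\!\int_{K_\eta}M_{1/\sqrt2}(\B\y,\z)\,h_a(\z)\,d\gamma(\z)\,d\pi_n(\y).
\]
As $a\to1$, the measures $h_a\,d\gamma$ converge weakly to $\nu$. The function $1_{K_\eta}M_{1/\sqrt2}(\B\y,\cdot)$ is nonnegative and lower semicontinuous. By the portmanteau theorem and Fatou's lemma, the lower limit of the right-hand side is at least $I(\B)$.

The Cauchy--Schwarz inequality now gives $I(\B)^2\le\gamma(W_\eta)V(\B)$. As $\eta\downarrow0$, the sets $W_\eta$ decrease to the compact set $W(\B)$. Therefore
\[
\gamma(W(\B))\ge\tfrac14e^{-10C_1k-8k}\ge e^{-(10C_1+10)k}.
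\]

\emph{Step 4: the second round.}
The matrix $\B'$ is independent of $\B$. Apply Lemma~\ref{lem:large} to $\B'$ and $W(\B)$ with $\lambda=(10C_1+10)k$. With conditional probability at least $1-e^{-k}$, there is $\y'\in\mathcal F_n$ with $\B'\y'\in W(\B)$. By the definition of $W(\B)$, some $\y\in\mathcal F_n$ then satisfies
\[
(\B\y+\B'\y')/\sqrt2\in K .
\]
The vector $(\y,\y')/\sqrt2$, padded with a zero if $d$ is odd, has norm one and entries in $[0,3/\sqrt d]$. The total failure probability is at most $3e^{-k}\le e^{-k/3}\le e^{-d/C_2}$.
\end{proof}

\subsection{The critical dimension}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $k=2d_*(\delta)$ and $S=\G[\delta\sqrt k]$. Then $\kappa(S)\le k$, so $S$ is not $2k$-thin. By Theorem~\ref{thm:frostman}, it carries an $8k$-diffuse measure.

Suppose that $d\ge\max(8C_2,9)k$. With probability at least $1-e^{-d/C_2}$, Theorem~\ref{thm:hit} provides $\y$ with $\|\y\|_\infty\le3/\sqrt d$ and $\A\y\in S$. Thus $\A(s\y)\in\G$ for some $0<s\le\delta\sqrt k$, and
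\[
\|s\y\|_\infty\le3\delta\sqrt{k/d}\le\delta .
\]

(b) Suppose that $d\le d_*(\delta)/(2C_0)$, and take any $k$ with $C_0d\le k<d_*(\delta)$. The set $S=\G[\delta\sqrt k]$ has $\kappa(S)>k$, so it is $m$-thin for some $m>k$.

If $\A\y\in\G$ with $\y\in[-\delta,\delta]^d$, then $0<\|\y\|\le\delta\sqrt k$, and so $\A\y/\|\y\|\in S$. By Theorem~\ref{thm:miss} with $\Y=\Sph^{d-1}$, this has probability at most $e^{-k/4}$. Now let $k\uparrow d_*(\delta)$.
\end{proof}

\begin{corollary}\label{cor:restart}
Let Assumption~\ref{ass} hold, and suppose that \eqref{RP} with parameters $(d,\delta)$ is successful with probability $p>0$. If $d'\ge C(d+\log(1/p))$, then \eqref{RP} with parameters $(d',\delta)$ is successful with probability at least $1-e^{-d'/C}$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(b) bounds $d_*(\delta)$ by a constant times $\max(d,\log(1/p))$. Now apply part (a).
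\end{proof}

\begin{corollary}\label{cor:product}
For $\sigma$-compact $S$, the infimum of the $k\ge1$ for which $S$ carries a $k$-diffuse measure lies between $\kappa(S)/C$ and $8\kappa(S)$. Consequently, for any number of $\sigma$-compact sets $S_i\subseteq\R^{D_i}$,
\[
\kappa(S_1\times\dots\times S_\ell)\le C\sum_{i=1}^\ell\kappa(S_i).
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:frostman} with $m=2\kappa(S)$. Conversely, let $S$ carry a $k$-diffuse measure and put $d=\lceil C_2k\rceil$. By Theorem~\ref{thm:hit}, $\A\Sph^{d-1}$ meets $S$ with probability at least $1-1/e>1/e$. By Theorem~\ref{thm:miss}, $S$ is not $m$-thin for any $m\ge C_0d$.

For the last claim, note that the Mehler kernel factorizes over coordinates. So a product of $k_i$-diffuse measures is $\sum_ik_i$-diffuse.
\end{proof}

\paragraph{Affine and projected embeddings.}
Theorem~\ref{thm:main} depends on \eqref{P} only through $\G$. For the embedding $\y\mapsto\A\y+\bm p$ with $\bm p$ fixed, replace $\G$ by $\G-\bm p$. If $\A\y$ is projected onto a closed convex $\X$ before $f$ is evaluated, as in \cite{Wang2016}, replace $\G$ by its preimage under the projection, which is closed. In either case success is certain if the new set contains the origin, and otherwise the theorem applies.

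\section{Applications}\label{sec:app}

\subsection{Comparison with other dimensionality reductions}

Other choices of embedding are proposed in \cite{CO} as a direction for research. We compare \eqref{RP} with general search sets, including nonlinear ones.

Say that a closed set $\M\subset\R^D$ has \emph{size $(n,R)$} if
\[
\M\subseteq\{s\y:0\le s\le R,\ \y\in\Y\}
\]
for some $\Y\subseteq\Sph^{D-1}$ of metric dimension at most $n$. A ball of radius $R$ centred at the origin of an $n$-dimensional subspace has size $(n,R)$. A union of $N$ sets of size $(n,R)$ has size $(n+\log N,R)$. If $\Y$ is the image of the unit ball of $\R^n$ under an $L$-Lipschitz map with $L\ge1$, then its metric dimension is at most $n(1+\log L)$.

\begin{theorem}\label{thm:universal}
Let Assumption~\ref{ass} hold, let $\M$ have size $(n,R)$, and let $\Q$ be a uniformly distributed orthogonal matrix. Suppose that $\prob[\Q\M\cap\G\ne\emptyset]\ge p>0$. Then \eqref{RP} is successful with probability at least $1-e^{-d/C}$ whenever
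\[
d\ge C\big(n+\log(1/p)\big)\qquad\text{and}\qquad\delta\ge\frac{6R}{\sqrt{dD}} .
\]
\end{theorem}

\begin{proof}
Let $\T=\zeta\Q$ be as in (T2), and put $r=2R/\sqrt D$. If $s\Q\y\in\G$ with $0<s\le R$, then $\T\y\in\G[s/\zeta]\subseteq\G[r]$. So $\T\Y$ meets $\G[r]$ with probability at least $p$.

By Theorem~\ref{thm:miss}, $\G[r]$ is not $m$-thin for $m=C_0n+4\log(1/p)$. By Theorem~\ref{thm:frostman}, it carries a $4m$-diffuse measure. Theorem~\ref{thm:hit} now gives the conclusion for $d\ge4C_2m$ and $\delta\ge3r/\sqrt d$.
\end{proof}

The event $\Q\M\cap\G\ne\emptyset$ says that $\M$ contains a solution of the problem with objective $f(\Q\,\cdot)$ and feasible set $\Q^T\X$. Consider any randomized rule that selects a search set of size $(n,R)$ without looking at the problem. Suppose that it succeeds with probability at least $p$ on every rotation of \eqref{P}. By Fubini's theorem, one of its search sets satisfies the hypothesis of Theorem~\ref{thm:universal}. Rules that adapt to function values, or that need to work only in a preferred coordinate system, are not covered.

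\subsection{Functions of a few nonlinear features}

\begin{theorem}\label{thm:features}
Let $\X=\R^D$ and
\[
f(\x)=\psi\big(\varphi_1(\U_1^T\x),\dots,\varphi_\ell(\U_\ell^T\x)\big),
\]
where the matrices $\U_i\in\R^{D\times D_i}$ have orthonormal columns and mutually orthogonal ranges, and each $\varphi_i:\R^{D_i}\to\R$ is continuous. Let $\x^*$ be a global minimizer and $z_i=\varphi_i(\U_i^T\x^*)$. Let $r>0$ be such that all the numbers
\[
p_i=\min\big\{\prob[\varphi_i(r\U_i^T\g)\le z_i],\ \prob[\varphi_i(r\U_i^T\g)\ge z_i]\big\}
\]
are positive. Then \eqref{RP} contains an exact global minimizer with probability at least $1-e^{-d/C}$ whenever
\[
d\ge C\sum_{i=1}^\ell\big(1+\log(1/p_i)\big)\qquad\text{and}\qquad\delta\ge3r/\sqrt d .
\]
\end{theorem}

\begin{proof}
Let $S_i=\{\bm u\in\R^{D_i}:\varphi_i(r\bm u)=z_i\}$, $\lambda_i=2+\log(1/p_i)$ and $n_i=\lceil C_1\lambda_i\rceil$. Let $\B$ be a $D_i\times n_i$ Gaussian matrix.

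Apply Lemma~\ref{lem:large} in $\R^{D_i}$ to the sets where $\varphi_i(r\,\cdot)\le z_i$ and where $\varphi_i(r\,\cdot)\ge z_i$. With probability at least $1-2e^{-2}>1/e$, the connected set $\B\Sph^{n_i-1}$ meets both of them, and hence meets $S_i$. By Theorem~\ref{thm:miss}, $S_i$ is not $C_0n_i$-thin. By Theorem~\ref{thm:frostman}, it carries a $4C_0n_i$-diffuse measure.

In suitable orthonormal coordinates, the set $S=\{\x:\U_i^T\x\in S_i\text{ for all }i\}$ is the product of $S_1,\dots,S_\ell$ and a Euclidean space. Put the Gaussian measure, for which $\En\equiv1$, on the last factor. The product measure on $S$ is $(4C_0\sum_in_i)$-diffuse. Every point of $rS$ is a global minimizer, so Theorem~\ref{thm:hit} completes the proof.
\end{proof}

The intermediate value theorem handles one feature at a time. Passing through diffuse measures is what allows all $\ell$ equations to be solved by the same $\y$, without any smoothness.

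In Example~\ref{ex:sin}, take $r=1$. The numbers $p_i$ are positive for every $b\ge2$, and by the central limit theorem they have a positive limit as $b\to\infty$. They are therefore bounded below by an absolute constant, which proves the claim made there.

\paragraph{Previous bounds.}
A function of effective dimension $d_e$ corresponds to $\ell=d_e$, $D_i=1$ and $\varphi_i(u)=u$. For a minimizer of least norm, $\sum_iz_i^2\le\mu^2$ and $p_i\ge c\,e^{-z_i^2/r^2}$. For finite $\delta$, taking $r=\delta\sqrt d/3$ in Theorem~\ref{thm:features} shows that
\[
d\ge C(d_e+\mu/\delta)
\]
suffices. The bound \eqref{eq:CO} uses the ball inscribed in the box and needs $d-d_e$ of order $\mu^2/\delta^2$. On the other hand, it is explicit and has coefficient one in front of $d_e$, so it remains the better guide in small dimensions.

The order $d_e+\mu/\delta$ is also necessary when $\G=\{\x:\U^T\x=\z\}$, where $\U$ has $d_e$ orthonormal columns and $\|\z\|=\mu>0$. Success has probability zero if $d<d_e$. Success also requires $\delta\|\A^T\U\z\|_1\ge\mu^2$, which by Markov's inequality has probability at most $\delta d/\mu$. By Theorem~\ref{thm:main}, $d_*(\delta)$ is then within constant factors of $d_e+\mu/\delta$.

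\section{Conclusions and future work}\label{sec:concl}

Up to a constant factor in the dimension, a Gaussian embedding fails for only one reason. The solution set, enlarged by the rescalings that the box permits, splits into pieces each of which is hard for random search to approach at some accuracy. An effective subspace with a nearby minimizer is one way to exclude this obstruction, and Theorem~\ref{thm:features} gives another.

Three questions remain. The first is to locate the threshold within a factor $1+o(1)$, as is possible for convex cones. The second concerns the case where $\delta=\infty$ and the threshold is close to $D$. A constant factor is then uninformative, and one would like to estimate the gap to $D$. The third is computational: our results give no efficient procedure for estimating $d_*(\delta)$ from evaluations of $f$.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{AH} D.~R. Adams and L.~I. Hedberg. \emph{Function Spaces and Potential Theory}. Springer, 1996.
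\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3:224--294, 2014.
\bibitem{BLX} H.~Bierm\'e, C.~Lacaux and Y.~Xiao. Hitting probabilities and the Hausdorff dimension of the inverse images of anisotropic Gaussian random fields. \emph{Bull. Lond. Math. Soc.}, 41:253--273, 2009.
\bibitem{Borell} C.~Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete}, 70:1--13, 1985.
\bibitem{CMO1} C.~Cartis, E.~Massart and A.~Otemissov. Constrained global optimization of functions with low effective dimensionality using multiple random embeddings. arXiv:2009.10446, 2020.
\bibitem{CMO2} C.~Cartis, E.~Massart and A.~Otemissov. Global optimization using random embeddings. arXiv:2107.12102, 2021.
\bibitem{CO} C.~Cartis and A.~Otemissov. A dimensionality reduction technique for unconstrained global optimization of functions with low effective dimensionality. arXiv:2003.09673, 2020.
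\bibitem{Cheng} A.~Cheng, A.~Eslamian, J.~Cheng, M.~Zargham and Q.~Cheng. Predicting when random low-dimensional reparameterizations train neural networks. arXiv:2608.12597, 2026.
\bibitem{FP} D.~Feyel and A.~de La Pradelle. Hausdorff measures on the Wiener space. \emph{Potential Anal.}, 1:177--189, 1992.
\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan and J.~Park. Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.}, 194:475--495, 2021.
\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 84--106. Springer, 1988.
\bibitem{Ibiapina} A.~Ibiapina, C.~Gomes, A.~Pio, S.~Belo and E.~Ferreira. An orthogonality inequality in $\mathbb{RP}^{n-1}$ and the double-cap conjecture. arXiv:2610.27523, 2026.
\bibitem{KR} B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. In \emph{STOC}, 2011.
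\bibitem{Larsen} B.~W. Larsen, S.~Fort, N.~Becker and S.~Ganguli. How many degrees of freedom do we need to train deep networks: a loss landscape perspective. In \emph{ICLR}, 2022.
\bibitem{Ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\bibitem{Li} C.~Li, H.~Farkhoor, R.~Liu and J.~Yosinski. Measuring the intrinsic dimension of objective landscapes. In \emph{ICLR}, 2018.
\bibitem{Mattila} P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{Neeman} J.~Neeman. A multidimensional version of noise stability. \emph{Electron. Commun. Probab.}, 19, 2014.
\bibitem{PP} J.~Park and H.~T. Pham. A proof of the Kahn--Kalai conjecture. \emph{J. Amer. Math. Soc.}, 37:235--243, 2024.
\bibitem{Schechtman} G.~Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Adv. Math.}, 200:125--135, 2006.
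\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{FYWang} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields}, 109:417--424, 1997.
\bibitem{Wang2016} Z.~Wang, F.~Hutter, M.~Zoghi, D.~Matheson and N.~de Freitas. Bayesian optimization in a billion dimensions via random embeddings. \emph{J. Artificial Intelligence Res.}, 55:361--387, 2016.
\end{thebibliography}}

\appendix
\section{Technical definitions and results}\label{app}

\subsection{The Mehler kernel}\label{app:mehler}

For $0\le q<1$,
\[
M_q(\x,\z)=(1-q^2)^{-D/2}\exp\Big(\frac{2q\langle\x,\z\rangle-q^2(\|\x\|^2+\|\z\|^2)}{2(1-q^2)}\Big).
\]
The kernel is positive, continuous, symmetric and invariant under simultaneous rotations. It factorizes over coordinates and satisfies
\[
\int M_a(\x,\z)M_b(\z,\x')\,d\gamma(\z)=M_{ab}(\x,\x').
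\]
The operator $P_q$ preserves $\gamma$-integrals and is a contraction on $L^2(\gamma)$.

Let $\g,\g'$ be jointly Gaussian, each with law $\gamma$, with $\E\g\g'^T=\rho\bm I$ and $0\le\rho\le1$. The composition rule and Tonelli's theorem give
\begin{equation}\label{eq:twopoint}
\E\big[h_a^\nu(\g)h_a^\nu(\g')\big]=\En_\nu(a^2\rho),\qquad\text{in particular}\qquad\int(h^\nu_a)^2\,d\gamma=\En_\nu(a^2).
\end{equation}
Since $h^\nu_{ab}=P_bh^\nu_a$, the function $\En_\nu$ is nondecreasing.

For $w\ge0$, the Harnack inequality reads
\begin{equation}\label{eq:harnack}
\big(P_qw(\x')\big)^2\le P_q(w^2)(\x)\,\exp\Big(\frac{\|\x-\x'\|^2}{1-q^2}\Big).
\end{equation}
To see this, consider the normal laws with covariance $(1-q^2)\bm I$ and means $q\x'$ and $q\x$. The density of the first with respect to the second has second moment $\exp\big(q^2\|\x-\x'\|^2/(1-q^2)\big)$ under the second law. Now apply the Cauchy--Schwarz inequality.

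\subsection{Gaussian inequalities}

\begin{theorem}[Concentration; see \cite{Ledoux,Vershynin}]\label{thm:conc}
If $F:\R^n\to\R$ is $1$-Lipschitz and $\bm\xi$ is standard Gaussian, then
\[
\prob[F(\bm\xi)\le\E F(\bm\xi)-t]\le e^{-t^2/2}\qquad(t\ge0).
\]
Moreover, $\E\exp\big(c(F(\bm\xi)-\E F(\bm\xi))^2\big)\le2$ for an absolute constant $c>0$. The latter bound also holds when $\bm\xi$ is uniform on the sphere of radius $\sqrt n$ in $\R^n$.
\end{theorem}

\begin{theorem}[Sudakov minoration; see \cite{Vershynin}]\label{thm:sudakov}
If $\y_1,\dots,\y_N\in\R^n$ have mutual distances at least $t$ and $\bm\xi$ is standard Gaussian, then $\E\max_i\langle\bm\xi,\y_i\rangle\ge c\,t\sqrt{\log N}$ for an absolute constant $c>0$.
\end{theorem}

The last result extends Borell's noise stability inequality \cite{Borell} to several sets.

\begin{theorem}[Neeman \cite{Neeman}]\label{thm:neeman}
Let $\bm\Sigma$ be an $N\times N$ positive semidefinite matrix with unit diagonal and nonnegative entries. Let $\g_1,\dots,\g_N\in\R^D$ be centred and jointly Gaussian with $\E\g_i\g_j^T=\Sigma_{ij}\bm I$, and let $(\xi_1,\dots,\xi_N)$ be centred Gaussian with covariance $\bm\Sigma$. For all Borel sets $E_1,\dots,E_N\subseteq\R^D$,
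\[
\prob[\g_i\in E_i\text{ for all }i]\le\prob\big[\xi_i\le\Phi^{-1}(\gamma(E_i))\text{ for all }i\big],
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

\end{document}
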